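\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the exact asymptotic iteration count of conjugate gradients for the Poisson equation on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the leading term of the number of conjugate gradient iterations needed to reduce the energy norm of the error by a factor $\epsilon$, for the finite difference Poisson equation on a box in dimension $d\ge2$. We assume exact arithmetic, a zero initial guess, and a smooth source term that is nonzero at some vertex. As the mesh size $h$ tends to zero, the count is asymptotic to $\sqrt\Lambda\,\tau(\epsilon)/(2h)$. Here $\tau$ is defined by the continuous wave equation, and a stencil preconditioner such as the mass matrix enters only through the maximum $\Lambda$ of the preconditioned symbol. This proves, at every fixed tolerance, the limiting speedups predicted by Greif and He. For constant or generic sources on the square, the cube and almost every box, we also find the count explicitly as $\epsilon\to0$, uniformly for $\epsilon\ge h^{2-\eta}$ with fixed $\eta>0$. For $-\Delta u=1$ on the unit cube, without preconditioning, it is asymptotic to $(\sqrt3/\pi)h^{-1}\sqrt{\log(1/\epsilon)}$. On the square the formula involves the Landau--Ramanujan constant.
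\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the Dirichlet problem
\begin{equation}\label{eq:poisson}
\mathcal Lu=-\sum_{i=1}^d a_i\,\partial_i^2u=f\quad\text{in }\Omega=(0,1)^d,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
with $d\ge2$, constants $a_i>0$ and $f\in C^{2d}(\overline\Omega)$. After a change of scale this is the Poisson equation on an arbitrary box. The standard $(2d+1)$-point stencil with mesh size $h=\frac1{n+1}$ gives a system $Ax=b$, where $b$ holds the values of $f$ at the meshpoints. We solve it by the Conjugate Gradient (CG) method, possibly preconditioned, in exact arithmetic and with $x_0=0$. The quantity of interest is
\[
k_h(\epsilon)=\min\{k:\ \|x-x_k\|_A\le\epsilon\|x\|_A\},\qquad 0<\epsilon<1 .
\]
The classical upper estimate is $\frac12\sqrt\kappa\log(2/\epsilon)$, where $\kappa$ is the condition number.

Greif and He \cite{GH} showed that, for $a_i=1$, multiplication by the finite element mass matrix divides $\kappa$ asymptotically by $r_2=9/2$ in 2D and by $r_3=2^9/3^4$ in 3D. By taking the quotient of two classical estimates they predicted a speedup of $\sqrt{r_d}$, and on their finest meshes this is correct to within one percent. Yet the estimates themselves are about three times the observed counts. To explain the agreement one has to know how many iterations CG really takes.

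That CG outruns the classical estimate is well known \cite{AL,SV}. The closest work to ours is that of Beckermann and Kuijlaars \cite{BK1,BK2,BK3}, who used potential theory to bound the asymptotic convergence factor and studied the sharpness of the bound. In their regime the number of steps is proportional to the number $n^d$ of unknowns, whereas a fixed tolerance is reached in $O(n)$ steps. Beckermann and Helart \cite{BH} turned this theory into upper bounds for a single matrix. Exact results are available in one dimension \cite{LT,NBE} and for random matrices \cite{DT}, and R\"ude \cite{Ru} has studied experimentally the limits that locality imposes on CG. We know of no earlier asymptotic formula for $k_h(\epsilon)$ for \eqref{eq:poisson} with $d\ge2$.

We prove two such formulas. First, if $f$ is nonzero at some vertex, then $hk_h(\epsilon)$ has a positive limit for each $\epsilon$, which is a factor depending only on the stencils times a factor depending only on the continuous problem. The prediction of \cite{GH} follows. Second, for constant or generic $f$ on the square, the cube and almost every box, we evaluate the count as $\epsilon\to0$. For example, let $a_i=1$, $f\equiv1$ and $L=\log(1/\epsilon)$, and fix $0<\eta<2$. Without preconditioning, and uniformly for $h^{2-\eta}\le\epsilon$,
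\begin{equation}\label{eq:headline}
k_h(\epsilon)\sim\frac{2\sqrt K}{\pi h}\,\frac{\sqrt L}{(\log L)^{1/4}}\quad\text{in 2D},
\qquad
k_h(\epsilon)\sim\frac{\sqrt3}{\pi h}\sqrt L\quad\text{in 3D},
\end{equation}
where $K=0.7642\ldots$ is the Landau--Ramanujan constant. The main work is in the lower bounds, which hold for every polynomial in the preconditioned matrix.

Section \ref{sec:fixed} treats a fixed tolerance and Section \ref{sec:small} treats small tolerances. In Section \ref{sec:numerical} we compare \eqref{eq:headline} with the counts reported in \cite{GH}. Section \ref{sec:conc} contains concluding remarks.

\section{Convergence analysis at a fixed tolerance}
\label{sec:fixed}

Let $S_i$ be the matrix with stencil $\frac12\begin{bmatrix}1&0&1\end{bmatrix}$ in direction $i$. We precondition by multiplying by
\[
M=g(S_1,\dots,S_d),
\]
where $g$ is a fixed polynomial with $g>0$ on $(-1,1]^d$ and $g(1,\dots,1)=1$. The choice $g=1$ gives unpreconditioned CG, and $g(y)=\prod_i(2+y_i)/3$ gives the mass matrix of \cite{GH}, up to a scalar. Put
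\[
\sigma(\theta)=g(\cos\theta_1,\dots,\cos\theta_d)\sum_{i=1}^d2a_i(1-\cos\theta_i),\qquad
\Lambda=\max_{[0,\pi]^d}\sigma,\qquad \omega=\frac{\sqrt\Lambda}{h}.
\]
Throughout, $f$ is nonzero at some vertex of $\Omega$. Constants $c,C>0$ may depend on $d,a,f,g$ and on parameters that have been fixed, but not on $h$. We write $\sinc z=(\sin z)/z$.

The discrete sine modes, indexed by $j\in\{1,\dots,n\}^d$, are eigenvectors of $A$ and $M$. The eigenvalues of $A$ satisfy $\lambda_j^h\asymp|j|^2$. Those of $MA$ are the squares of the \emph{frequencies}
\[
\mu_j^h=h^{-1}\sqrt{\sigma(\pi hj)}\in(0,\omega].
\]
Let $f_j^h=2^{d/2}h^d\sum_y f(y)\prod_i\sin(\pi j_iy_i)$, the sum running over the meshpoints. Let $\nu_h$ be the probability measure that gives $\mu_j^h$ a weight $w_j^h$ proportional to $(f_j^h)^2/\lambda_j^h$. The minimization property of CG reads
\begin{equation}\label{eq:cg}
\frac{\|x-x_k\|_A^2}{\|x\|_A^2}=\min_{\deg p\le k,\ p(0)=1}\int p(\mu^2)^2\,d\nu_h(\mu).
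\end{equation}
For the continuous problem let $\mu_j=\pi(\sum_ia_ij_i^2)^{1/2}$, let $f_j$ be the sine coefficients of $f$, and let $\nu$ be the probability measure that gives $\mu_j$ a weight proportional to $f_j^2/\mu_j^2$. For each $j$ the frequencies and coefficients converge as $h\to0$. By Parseval's identity, $\sum_{|j|>J}(f_j^h)^2/\lambda_j^h\le C/J^2$. Hence $\nu_h\to\nu$ weakly.

The following facts are classical; see \cite{Boas}.

\begin{lemma}\label{lem:type}
Let $F$ be entire of exponential type at most $T$, with $|F|\le B$ on $\mathbb R$. Then $|F^{(r)}|\le T^rB$ on $\mathbb R$ (Bernstein's inequality), and $|F(z)|\le Be^{T|\Im z|}$. The latter bound also holds in a half-plane if $F$ is only analytic and of type at most $T$ in that closed half-plane. An entire function of type zero with polynomial growth on $\mathbb R$ is a polynomial.
\end{lemma}

Such functions enter through the substitution
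\[
\mu=\omega\sin(z/\omega),\qquad z=z_h(\mu)=\omega\arcsin(\mu/\omega).
\]
It turns $p(\mu^2)$, with $\deg p\le k$, into an even trigonometric polynomial in $z$ of exponential type at most $2k/\omega$. The standard device of periodization gives a converse.

\begin{lemma}\label{lem:period}
Let $F$ be even, real on $\mathbb R$ and entire of type at most $T$, with $|F(t)|\le B/(1+t^2)$ on $\mathbb R$. There is a real polynomial $p$ of degree at most $T\omega/2$ such that
\[
|p(\mu^2)-F(z_h(\mu))|\le B/\omega^2,\qquad 0\le\mu\le\omega .
\]
\end{lemma}
\begin{proof}
By the Paley--Wiener theorem and Poisson summation, $\sum_{l\in\mathbb Z}F(z+l\pi\omega)$ is a combination of the functions $\cos(2rz/\omega)$ with integers $0\le r\le T\omega/2$. It is therefore a polynomial of the stated degree in $\omega^2\sin^2(z/\omega)$. For $0\le z\le\pi\omega/2$ the terms with $l\ne0$ contribute at most $2B(\pi\omega)^{-2}\sum_{l\ge1}(l-\frac12)^{-2}=B/\omega^2$.
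\end{proof}

For a lower bound, weak convergence is not enough, since a polynomial might profit from gaps or tiny weights at high frequencies. The next three lemmas exclude this. Define the signed vertex sums
\begin{equation}\label{eq:V}
V_j=\sum_{v\in\{0,1\}^d}(-1)^{\sum_iv_i(j_i+1)}f(v).
\end{equation}
They depend only on the parities of the $j_i$. The $2^d\times2^d$ matrix of signs is invertible, so $V_j\neq0$ on at least one parity class.

\begin{lemma}\label{lem:weights}
For each $\theta_0<\pi$ there are $c,J_0>0$ such that
\[
w_j^h\ge c\,|j|^{-2}\prod_i j_i^{-2}\qquad\text{if } V_j\ne0,\quad \min_i j_i\ge J_0,\quad \max_i\pi hj_i\le\theta_0 .
\]
Moreover, $\int\mu^4\,d\nu=\infty$. If $f\equiv1$, then $w_j^h=0$ unless all $j_i$ are odd.
\end{lemma}
\begin{proof}
Let $\phi$ be a function of one variable, $\phi_l=\phi(lh)$, and $\theta=\pi hj$ with $1\le j\le n$. Two summations by parts give
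\[
2\sin\frac\theta2\sum_{l=1}^n\phi_l\sin l\theta
=\cos\frac\theta2\,\bigl(\phi(0)-(-1)^j\phi(1)\bigr)
-\sum_{l=1}^n\frac{\phi_{l+1}-2\phi_l+\phi_{l-1}}{2\sin(\theta/2)}\sin l\theta .
\]
Since $\sin(\theta/2)\ge hj$, the last sum is at most $\|\phi''\|_\infty/(2j)$ in modulus. Applying the identity in each variable, we obtain
\[
f_j^h=2^{d/2}\prod_i\frac{h}{2\sin(\theta_i/2)}\cdot
\Bigl(V_j\prod_i\cos\frac{\theta_i}2+O\bigl(1/\min_ij_i\bigr)\Bigr),\qquad\theta=\pi hj,
\]
with no remainder if $f\equiv1$. Under the stated conditions $|f_j^h|\ge c/\prod_ij_i$, which gives the bound on $w_j^h$. Letting $h\to0$ gives the same bound for $|f_j|$, so $\sum_j\mu_j^2f_j^2$ diverges.
\end{proof}

From now on $q=d+2$. The next lemma is where $d\ge2$ is needed.

\begin{lemma}\label{lem:gaps}
There is a finite set $E\subset(0,1]$, containing $1$, with the following property. For every $\zeta>0$ there is $C$ such that, if $C\le t\le\omega$ and $\dist(t/\omega,E)\ge\zeta$, then some $j$ satisfies
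\[
|\mu_j^h-t|\le Ct^{-1/3},\qquad w_j^h\ge(\mu_j^h)^{-2q}.
\]
\end{lemma}
\begin{proof}
The function $Q(s,\xi)=s^{-2}\sigma(s\xi)$ is real analytic, also at $s=0$, where it equals $\sum_ia_i\xi_i^2$. Let $\theta^*$ maximize $\sigma$ on $[0,\pi]^d$, and put
\[
\xi(s)=s\theta^*+(1-s)(\tfrac\pi2,\dots,\tfrac\pi2),\qquad e(s)=\sqrt{\sigma(s\xi(s))/\Lambda},\qquad 0\le s\le1 .
\]
Then $Q(s,\xi(s))>0$, $e(0)=0$ and $e(1)=1$. With subscripts denoting derivatives in $\xi$, let
\[
\chi=Q_{11}Q_2^2-2Q_{12}Q_1Q_2+Q_{22}Q_1^2 .
\]
The analytic function $s\mapsto(Q_2\chi)(s,\xi(s))$ is positive at $s=0$, so it has finitely many zeros in $[0,1]$. Let $E$ consist of $1$ and the values of $e$ at these zeros.

Given $t$, choose $s$ with $e(s)=t/\omega$, and put $P=s/(\pi h)$. Then
\begin{equation}\label{eq:scaled}
t^2=\pi^2P^2Q(s,\xi(s)),\qquad(\mu_j^h)^2=\pi^2P^2Q(s,j/P),
\end{equation}
and in particular $P\asymp t$. The number $s$ lies in the compact set $\{s:\dist(e(s),E)\ge\zeta\}$. On that set $Q_2\chi\neq0$ at $(s,\xi(s))$, and $\xi(s)\in(0,\pi)^d$.

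Fix a parity class $(o_1,\dots,o_d)\in\{0,1\}^d$ on which $V_j\ne0$. For $i\ge3$ choose $j_i\equiv o_i\pmod 2$ within distance $2$ of $P\xi_i(s)$, and freeze $\xi_i=j_i/P$. By the implicit function theorem and compactness, for large $P$ the level set $Q(s,\cdot)=Q(s,\xi(s))$ contains a graph $\xi_2=\Phi(\xi_1)$ over an interval of fixed length. The graph lies in a fixed compact subset of $(0,\pi)^d$, and $|\Phi''|=|\chi/Q_2^3|\asymp1$ on it. Thus
\[
\phi(l)=\tfrac12\bigl(P\,\Phi((2l+o_1)/P)-o_2\bigr)
\]
satisfies $|\phi''|\asymp1/P$ on an interval of length $\asymp P$.

Van der Corput's second derivative test \cite[Chapter I.6]{Ten} gives $|\sum_l\exp(2\pi ir\phi(l))|\le C\sqrt{rP}$ for integers $r\ge1$. By the Erd\H os--Tur\'an inequality the discrepancy of the numbers $\phi(l)$ modulo one is $O(r_0^{-1}+\sqrt{r_0/P})$ for every $r_0\ge1$, and hence $O(P^{-1/3})$. So there are integers $l,l'$ with $|\phi(l)-l'|\le CP^{-1/3}$.

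Take $j_1=2l+o_1$ and $j_2=2l'+o_2$. Then $j/P$ is within $CP^{-4/3}$ of the graph, and \eqref{eq:scaled} gives $|\mu_j^h-t|\le CP^{-1/3}$. All $j_i$ are of order $P$, and the components of $\pi hj=sj/P$ stay away from $\pi$. Lemma \ref{lem:weights} gives $w_j^h\ge cP^{-2d-2}$, which is enough for large $t$.
\end{proof}

Fix an integer $r\ge\sum_{e\in E}e^{-2}$ and put $D(y)=(1-y)^r\prod_{e\in E}(1-y/e^2)$. Then $D(0)=1$ and $|D|\le1$ on $[0,1]$. We use powers of $D$ to suppress the exceptional frequencies.

\begin{lemma}\label{lem:apriori}
Fix $0<\delta<1$. Let $h$ be sufficiently small, let $\delta\le T\le\omega^{1/4}$, and let $p$ be a real polynomial with
\[
\deg p\le T\omega/2,\qquad p(0)=1,\qquad\int p(\mu^2)^2\,d\nu_h\le1 .
\]
Put $m_1=\lfloor\delta T\omega/(2\deg D)\rfloor$ and
$G(z)=p(\omega^2\sin^2(z/\omega))\,D(\sin^2(z/\omega))^{m_1}$.
Then, with $C$ independent of $h$, $T$ and $p$,
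\[
|G(z)|\le e^{C(1+T)^4}(1+|z|)^q\,e^{(1+\delta)T|\Im z|},\qquad z\in\mathbb C.
\]
\end{lemma}
\begin{proof}
The type of $G$ is at most $(1+\delta)T$. Let $C_1$ be a large constant depending on $\delta$, and put
\[
m_2=\lceil C_1T(1+T)^3\rceil,\qquad m_3=\Bigl\lfloor\frac{T\omega}{m_2+q}\Bigr\rfloor,\qquad
H(z)=G(z)\,\frac{\sin^{m_2+q}(m_3z/\omega)}{(\omega\sin(z/\omega))^q}.
\]
For small $h$ we have $m_3\ge1$. Then $H$ is a nonzero trigonometric polynomial of type at most $3T$. On $\mathbb R$ its modulus is even and $\pi\omega$-periodic, so it attains its maximum $B$ at some $z_0\in[0,\pi\omega/2]$.

If $H$ has a real zero $z_1$ of order at least $m$, then Taylor's formula and Bernstein's inequality give $B\le B(3T|z_0-z_1|)^m/m!$. Hence $|z_0-z_1|\ge m/(9T)$. Now $H$ vanishes to order $m_2$ at $0$, and to order at least $m_1\ge c\,T\omega$ at $\omega\arcsin e$ for each $e\in E$. Therefore $t=\omega\sin(z_0/\omega)$ satisfies
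\[
t\ge C_1(1+T)^3/15,\qquad\dist(t/\omega,E)\ge\zeta,
\]
where $\zeta>0$ depends on $\delta$ but not on $C_1$.

Let $\mu=\mu_j^h$ be the frequency supplied by Lemma \ref{lem:gaps}. Since $t/\omega\le1-\zeta$, the derivative of $z_h$ is bounded near $t$. Thus $|z_h(\mu)-z_0|\le Ct^{-1/3}\le1/(6T)$ if $C_1$ is large. Bernstein's inequality and $w_j^h\,p(\mu^2)^2\le1$ now give
\[
B/2\le|H(z_h(\mu))|\le|p(\mu^2)|\,\mu^{-q}\le1 .
\]

To return to $G$, consider the line $\Im z=y$, where $y=\omega/m_3\le C(1+T)^3$. There $|\sin(m_3z/\omega)|\ge\sinh1>1$ and $|\omega\sin(z/\omega)|\le2|z|$, so $|G(z)|\le2e^{3Ty}(2|z|)^q$. Applying Lemma \ref{lem:type} to $G(z)/(z-i(y+1))^q$ in the half-plane $\Im z\le y$ proves the assertion for $\Im z\le0$. Since $G$ is even, it holds everywhere.
\end{proof}

We can now identify the limit. Let $\mathcal F_T$ be the set of even entire functions $F$ of type at most $T$ that are real and bounded on $\mathbb R$ and have $F(0)=1$. Define
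\begin{equation}\label{eq:tau}
\tau(\epsilon)=\inf\Bigl\{T>0:\ \int F^2\,d\nu<\epsilon^2\ \text{ for some }F\in\mathcal F_T\Bigr\}.
\end{equation}
The choice $F(z)=\sinc(Tz)$ shows that $\tau(\epsilon)<\infty$. Extremal problems of this kind go back to Krein's work on prediction; see \cite{DM}.

Here $\tau$ has a physical meaning. Multiplying $F$ by $\sinc^2(\delta z)$ shows that the infimum is unchanged if we only admit $F(z)=\int_0^T\phi(t)\cos(tz)\,dt$ with $\phi$ continuous and $\int_0^T\phi=1$. The function $\cos(t\sqrt{\mathcal L})u$ is the wave released from rest with displacement $u$. So $\tau(\epsilon)$ is the time for which this wave must be observed before some signed time average of it has energy norm less than $\epsilon$ times that of $u$.

\begin{theorem}\label{thm:limit}
Let $d\ge2$, let $f\in C^{2d}(\overline\Omega)$ be nonzero at some vertex, and let $g>0$ on $(-1,1]^d$ with $g(1,\dots,1)=1$. For every $0<\epsilon<1$ we have $\tau(\epsilon)>0$ and
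\[
\lim_{h\to0}h\,k_h(\epsilon)=\frac{\sqrt\Lambda}{2}\,\tau(\epsilon).
\]
\end{theorem}
\begin{proof}
Let $F\in\mathcal F_T$ satisfy $\int F^2d\nu<\epsilon^2$, and apply Lemma \ref{lem:period} to $F_1(z)=F(z)\sinc^2(\delta z)$. The resulting polynomials $p_h$ have degree at most $(T+2\delta)\omega/2$. The functions $p_h(\mu^2)$ are uniformly bounded on $[0,\omega]$ and tend to $F_1(\mu)$ locally uniformly. Hence $p_h(0)\to1$, and by weak convergence
\[
\int p_h(\mu^2)^2\,d\nu_h\to\int F_1^2\,d\nu<\epsilon^2 .
\]
By \eqref{eq:cg}, and since $\delta$ is arbitrary, $\limsup2k_h(\epsilon)/\omega\le\tau(\epsilon)$.

For the converse we pass to an entire limit, a technique familiar from the study of Christoffel functions \cite{Lub}. Let $T_*=\liminf2k_h(\epsilon)/\omega$, and take a sequence of meshes along which this limit is attained. Let $p_h$ be a minimizer in \eqref{eq:cg} for $k=k_h(\epsilon)$, and put $F_h(z)=p_h(\omega^2\sin^2(z/\omega))$. For each $\delta$, Lemma \ref{lem:apriori} applies eventually with $T=T_*+\delta$. Since $m_1=O(\omega)$,
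\[
D(\sin^2(z/\omega))^{m_1}=\bigl(1+O(|z|^2/\omega^2)\bigr)^{m_1}\to1
\]
locally uniformly in $\mathbb C$. By Montel's theorem a subsequence of $F_h$ converges to an even entire function $F$, real on $\mathbb R$, with $F(0)=1$. It satisfies the bound of Lemma \ref{lem:apriori} for every $\delta$. Thus $F$ has type at most $T_*$ and is $O(1+|z|^q)$ on $\mathbb R$. Weak convergence, applied with compactly supported cutoffs, gives $\int F^2d\nu\le\epsilon^2$.

The function $F(z)\sinc^q(\delta z)$ belongs to $\mathcal F_{T_*+q\delta}$. Its square has integral strictly less than $\epsilon^2$, because $|\sinc|<1$ on $(0,\infty)$. Hence $\tau(\epsilon)\le T_*$, which proves the limit formula.

Finally, if $T_*=0$, then $F$ is an even polynomial by Lemma \ref{lem:type}. Since $\int\mu^4d\nu=\infty$, it must be the constant $1$. This contradicts $\int F^2d\nu\le\epsilon^2<1$.
\end{proof}

As $\tau$ does not depend on the preconditioner, it cancels from every quotient of iteration counts.

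\begin{corollary}\label{cor:ratio}
Let $a_i=1$, let $f$ be as in Theorem \ref{thm:limit}, and fix $0<\epsilon<1$. Denote by $k$ and $k_p$ the counts without and with preconditioning. For the mass matrix,
\[
\lim_{h\to0}\frac{k}{k_p}=\sqrt{r_d},\qquad r_d=\frac{2d}3\Bigl(1+\frac1d\Bigr)^{d+1};\qquad r_2=\frac92,\quad r_3=\frac{2^9}{3^4}.
\]
For the mass matrix assembled by the midpoint rule, $g(y)=\prod_i(1+y_i)/2$, the limit is $\sqrt{3r_d/2}$.
\end{corollary}
\begin{proof}
Without preconditioning $\Lambda=4d$. For both mass matrices the arithmetic-geometric mean inequality shows that $\sigma$ is maximal on the diagonal. Maximizing there gives $\Lambda=6(\frac d{d+1})^{d+1}$ and $\Lambda=4(\frac d{d+1})^{d+1}$, respectively.
\end{proof}

The second statement shows that the condition number does not govern the speedup. For the midpoint rule, the mode $j=(n,\dots,n)$ shows that $\kappa(MA)\ge ch^{-2d}$, which is far worse than $\kappa(A)\asymp h^{-2}$. Nevertheless the limiting speedup rises from $2.12$ to $2.60$ in 2D and from $2.51$ to $3.08$ in 3D. Some condition on $f$ is needed in the corollary: if $f$ is a sine mode, then $k=k_p=1$.

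\section{Convergence analysis for small tolerances}
\label{sec:small}

We call $f$ \emph{generic} if all $2^d$ sums \eqref{eq:V} are nonzero. We call $a=(a_1,\dots,a_d)$ \emph{Diophantine} if $|\sum_ia_il_i|\ge c|l|^{-C}$ for all nonzero $l\in\mathbb Z^d$. By the Borel--Cantelli lemma, almost every $a$ is Diophantine. This section concerns the six cases of Table \ref{tab:cases}.

\begin{table}[ht]
\caption{Parameters of the counting function $N(t)=\alpha t^\rho(\log t)^{-\gamma}$ of the distinct frequencies. Here $v_d$ is the volume of the unit ball in $\mathbb R^d$.}
\label{tab:cases}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
Problem & $\rho$ & $\gamma$ & $\alpha$ for generic $f$ & $\alpha$ for $f\equiv1$\\
\hline\hline
square ($d=2$, $a_i=1$) & $2$ & $1/2$ & $K/(\sqrt2\,\pi^2)$ & $K/(4\sqrt2\,\pi^2)$\\
cube ($d=3$, $a_i=1$) & $2$ & $0$ & $5/(6\pi^2)$ & $1/(8\pi^2)$\\
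Diophantine $a$, $d\ge2$ & $d$ & $0$ & $v_d(2\pi)^{-d}\prod_ia_i^{-1/2}$ & $v_d(4\pi)^{-d}\prod_ia_i^{-1/2}$\\
\hline
\end{tabular}
\end{table}

Let $\mathcal S$ be the set of values $\mu_j$ with $V_j\ne0$, without multiplicity. In all six cases $w_j^h=0$ whenever $V_j=0$. Let $\mathcal S'\subset\mathcal S$ be the set of values attained with $V_j\neq0$ and $\min_ij_i\ge J_0$, where $J_0$ comes from Lemma \ref{lem:weights} with $\theta_0=\pi/2$.

\begin{lemma}\label{lem:count}
Consecutive points $t<t'$ of $\mathcal S$ satisfy $t'-t\ge ct^{-C}$. As $t\to\infty$, each of $\mathcal S$ and $\mathcal S'$ has $(1+o(1))N(t)$ points in $(0,t]$ and $(\rho+o(1))N(t)/\log^3t$ points in $(t,\,t+t/\log^3t]$.
\end{lemma}
\begin{proof}
For Diophantine $a$, different $j$ give different $\mu_j$, with the stated separation. Counting lattice points in an ellipsoid gives $\alpha t^d+O(t^{d-1})$ points in $(0,t]$ for both sets, which implies both counts. In the other cases $\mu_j^2/\pi^2$ is an integer, so the separation is clear.

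Let $B_2(y)$ count the positive integers up to $y$ that are sums of two squares. Landau's theorem, with the expansion given by the Selberg--Delange method \cite[Chapter II.5]{Ten}, states that
\[
B_2(y)=\frac{y}{\sqrt{\log y}}\Bigl(K+\sum_{r=1}^3\frac{K_r}{\log^ry}+O(\log^{-4}y)\Bigr)
\]
for certain constants $K_r$. This determines the count asymptotically in intervals of relative length $\asymp\log^{-3}y$. The sums of two odd squares are the doubles of the odd sums of two squares, so they are counted by $B_2(y/2)-B_2(y/4)$. Only $O(\sqrt y)$ integers up to $y$ have a representation with an entry less than $J_0$. Taking $y=t^2/\pi^2$ settles the square.

By the three-square theorem, the sums of three squares are the integers not of the form $4^r(8l+7)$, and there are $5y/6+O(\log y)$ of them up to $y$. The sums of three odd squares are the positive integers congruent to $3$ modulo $8$. An integer represented with an entry $l<J_0$ is $l^2$ plus a sum of two squares. By the preceding paragraph such integers form a proportion $O(1/\sqrt{\log t})$ of the intervals in question. This settles the cube.
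\end{proof}

Put $\beta=\sqrt\pi\,\Gamma(\frac\rho2)/\Gamma(\frac{\rho+1}2)$. For small $\epsilon$ define a large number $R$, and then $Y$ and $T_0$, by
\begin{equation}\label{eq:scales}
L=\log(1/\epsilon)=(\rho-1)\beta N(R),\qquad Y=N(R),\qquad T_0=\rho\beta Y/R .
\end{equation}
We will show that $k_h(\epsilon)\sim T_0\omega/2$. A nearly optimal polynomial annihilates the frequencies below $R$ and is uniformly small above $R$. In the rest of this section $o(\cdot)$ refers to $\epsilon\to0$, and constants do not depend on $\epsilon$. Note that $Y\asymp L$ and $R^{3/2}\le Y\le CR^\rho$.

The zeros of this polynomial follow a constrained equilibrium distribution in the sense of Rakhmanov \cite{Rak}. As in \cite{BK1,BR}, we write it as a superposition, with density
\[
v(t)=\frac{\rho(\rho-1)\beta}{\pi}\int_0^{\min(t,1)}\frac{t\,r^{\rho-2}}{\sqrt{t^2-r^2}}\,dr,\qquad t>0 .
\]

\begin{lemma}\label{lem:potential}
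We have $v(t)=\rho t^{\rho-1}$ for $t\le1$ and $v(t)\le\rho$ for $t\ge1$. The potential $U(z)=\int_0^\infty\log|1-z^2/t^2|\,v(t)\,dt$ is uniformly continuous on $\mathbb C$ and satisfies
\[
T_0|\Im z|-L\le Y\,U(z/R)\le T_0|\Im z| .
\]
For real $z$ with $|z|\ge R$ we have $YU(z/R)=-L$.
\end{lemma}
\begin{proof}
For $t\le1$ the integral defining $v$ is a beta integral, and for $t\ge1$ it decreases with $t$. Substituting $y=\sqrt{t^2-r^2}$ gives
\[
\frac1\pi\int_r^\infty\log\Bigl|1-\frac{z^2}{t^2}\Bigr|\frac{t\,dt}{\sqrt{t^2-r^2}}
=\frac1\pi\int_0^\infty\log\Bigl|\frac{y^2+r^2-z^2}{y^2+r^2}\Bigr|\,dy=\Re\sqrt{r^2-z^2}-r,
\]
where the root has nonnegative real part. Hence
\[
U(z)=\rho(\rho-1)\beta\int_0^1\bigl(\Re\sqrt{r^2-z^2}-r\bigr)r^{\rho-2}\,dr .
\]
The function $\Re\sqrt{r^2-z^2}$ is uniformly continuous in $(r,z)\in[0,1]\times\mathbb C$. It lies between $|\Im z|$ and $|\Im z|+r$, and it vanishes for real $z$ with $|z|\ge r$. The assertions follow from \eqref{eq:scales}.
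\end{proof}

Fix $\vartheta\in[\frac12,2]$. Our target counting function and our two error scales are
\[
n_*(t)=\vartheta Y\int_0^{t/R}v,\qquad
\psi_0(t)=\frac YR\,\frac{R+t}{\log^3(R+t)},\qquad
\psi(t)=\frac YR\,\frac{R+t}{\log^2(R+t)} .
\]
For large $R$ both error scales are increasing and at most double when $t$ is doubled. Also $\psi(t)\ge\sqrt{R+t}$ and $\psi(R)=o(L)$.

\begin{lemma}\label{lem:product}
Fix $c_0,C_0>0$. Let $Z\subset[c_0,\infty)$ be a sequence whose counting function satisfies $|n_Z-n_*|\le C_0\psi_0$, and put $W(z)=\prod_{t\in Z}(1-z^2/t^2)$.
\begin{enumerate}
\item[(a)] Uniformly in $z$, $\ \log|W(z)|\le\vartheta YU(z/R)+C\psi(|z|)+o(L)$.
\item[(b)] Suppose also that consecutive points $t<t'$ of $Z$ satisfy $t'-t\ge(R+t)^{-C_0}$, with no point repeated. Then $\log|W'(t)|\ge-\vartheta L-C\psi(t)$ for $t\in Z$. Moreover,
\[
\log|W(z)|\ge\vartheta T_0|\Im z|-\vartheta L-C\psi(|z|)
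\]
on the boundaries of arbitrarily large squares centered at $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for each fixed $C_1$,
\begin{equation}\label{eq:discr}
\bigl|\log|W(z)|-\vartheta YU(z/R)\bigr|\le C\psi(|z|)\qquad\text{if }|\Im z|\ge(R+|z|)^{-C_1}.
\end{equation}
After integration by parts, the left side is at most
\[
\int_0^\infty|n_Z(t)-n_*(t)|\,\Bigl|\frac1{t-z}+\frac1{t+z}-\frac2t\Bigr|\,dt .
\]
For $t\ge2|z|$ the kernel is $O(|z|^2/t^3)$ and $\psi_0(t)\le\psi_0(|z|)\,t/|z|$, so this range contributes $O(\psi_0(|z|))$. For $t\le2|z|$ we have $\psi_0(t)\le2\psi_0(|z|)$. On this range $1/|t\pm z|$ integrates to $O(\log(R+|z|))$, and so does $2/t$ over $t\ge c_0$. For $t<c_0$ we have $n_Z(t)=0$ and $n_*(t)\le Ct^\rho$, so the remaining part is $O(1)$. This proves \eqref{eq:discr}.

All zeros of $W$ are real, so $|W(s+iy)|$ increases with $|y|$ for real $s$. For $|\Im z|<1$ we may therefore bound $|W(z)|$ by $|W(\Re z+i)|$. Together with \eqref{eq:discr} and the uniform continuity of $U$, this gives (a).

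For (b), let $s$ be a point of $Z$ or the midpoint of two consecutive points. The separation and the bound $n_Z(t)\le CY(1+t/R)$ give
\[
\sum_{t\in\pm Z,\ t\ne s}(t-s)^{-2}\le(R+s)^{C_1}
\]
for some $C_1$. With $y=(R+s)^{-C_1}$, the product of $|t-s-iy|/|t-s|$ over these $t$ is at most $2$. Hence $|W'(s)|\ge|W(s+iy)|/(2y)$ if $s\in Z$, and $|W(s)|\ge|W(s+iy)|/2$ if $s$ is a midpoint. Now use \eqref{eq:discr}, Lemma \ref{lem:potential} and the monotonicity in $|y|$, and take squares whose vertical sides pass through the midpoints.
\end{proof}

The errors $\psi$ can be removed at negligible cost in type, by a construction due to Ingham \cite{Ing}.

\begin{lemma}\label{lem:mult}
For each fixed $C_2>0$ there is an even entire function $\varphi$, real on $\mathbb R$, with $\varphi(0)=1$ and, uniformly in $z$,
\[
\log|\varphi(z)|\le o(L)-C_2\psi(|z|)+o(T_0)|\Im z| .
\]
\end{lemma}
\begin{proof}
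Put $R_l=2^lR$, $n_l=\lceil C_2\psi(2R_l)\rceil$ and $\varphi(z)=\prod_{l\ge0}\sinc^{n_l}(3z/R_l)$. We have $|\sinc z|\le e^{|\Im z|}\min(1,1/|z|)$ and
\[
\sum_{l\ge0}\frac{3n_l}{R_l}\le C\,\frac YR\sum_{l\ge0}(l+\log R)^{-2}=o(T_0).
\]
If $R_l\le|z|\le2R_l$, the $l$th factor supplies the decay $3^{-n_l}\le e^{-C_2\psi(|z|)}$. If $|z|\le R$, then $\psi(|z|)=o(L)$.
\end{proof}

\begin{theorem}\label{thm:law}
Consider any of the six cases of Table \ref{tab:cases}, and suppose that $g>0$ on $[-1,1]^d$, as is true without preconditioning and for the mass matrix of \cite{GH}. Fix $0<\eta<2$, and put $L=\log(1/\epsilon)$ and
\[
\tau_0(\epsilon)=\rho\,(\alpha\beta)^{1/\rho}\Bigl(\frac{L}{\rho-1}\Bigr)^{1-1/\rho}\Bigl(\frac{\rho}{\log L}\Bigr)^{\gamma/\rho}.
\]
Then, as $\epsilon\to0$, uniformly over all meshes with $h^{2-\eta}\le\epsilon$,
\[
k_h(\epsilon)=(1+o(1))\,\frac{\sqrt\Lambda}{2h}\,\tau_0(\epsilon).
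\]
In particular, $\tau(\epsilon)\sim\tau_0(\epsilon)$.
\end{theorem}
\begin{proof}
Solving \eqref{eq:scales}, with $\log R\sim(\log L)/\rho$, gives $T_0\sim\tau_0(\epsilon)$. So we must show that $k_h(\epsilon)\sim T_0\omega/2$. The last assertion then follows from Theorem \ref{thm:limit} by letting $h\to0$.

Note that $h^2\le\epsilon^{1+\eta/2}$, which is smaller than every power of $1/R$. Write $z_j=z_h(\mu_j^h)$. Since $\sigma(\theta)=\sum_ia_i\theta_i^2+O(|\theta|^4)$,
\begin{equation}\label{eq:shift}
z_j=\mu_j+O(h^2|j|^3)
\end{equation}
as long as $|j|$ is bounded by a fixed power of $R$.

\emph{Choice of zeros.} Let $t_0=R/\log^3R$, $t_{l+1}=t_l+t_l/\log^3t_l$ and $I_l=(t_l,t_{l+1}]$. Since $n_*'\le2\rho Y/R$, we have $n_*(t_0)\le C\psi_0(0)$, and $n_*$ increases by at most $C\psi_0(t_l)$ on $I_l$. Therefore any $Z\subset(t_0,\infty)$ with exactly
\[
d_l=\lfloor n_*(t_{l+1})\rfloor-\lfloor n_*(t_l)\rfloor
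\]
points in each $I_l$ satisfies $|n_Z-n_*|\le C\psi_0$. We have $N(t)\sim Y(t/R)^\rho$ uniformly on $[t_0,R]$, and $N(t)/t\ge Y/R$ for $t\ge R$. Lemmas \ref{lem:count} and \ref{lem:potential} then give, uniformly in $l$,
\begin{equation}\label{eq:supply}
\begin{aligned}
d_l&=(\vartheta+o(1))\,\#(\mathcal S\cap I_l)&&\text{if }I_l\subset(0,R],\\
d_l&\le(\vartheta+o(1))\,\#(\mathcal S'\cap I_l)&&\text{for all }l.
\end{aligned}
\end{equation}

\emph{Upper bound.} Fix $1<\vartheta\le2$. By \eqref{eq:supply} we can choose $Z$ to contain $\mathcal S\cap I_l$ whenever $I_l\subset(0,R]$. Add to $Z$ the remaining points of $\mathcal S\cap(0,R+1]$. They lie in $(0,t_0]$ or in at most two further intervals, so there are $O(\psi_0(0))$ of them, and Lemma \ref{lem:product}(a) still applies.

Let $F=W\varphi$, with $C_2$ large in Lemma \ref{lem:mult}. Then $F(0)=1$, the type of $F$ is at most $(\vartheta+o(1))T_0$, and on the real axis
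\[
|F(t)|\le\frac{\epsilon^{-o(1)}}{1+t^2}\quad\text{for all }t,\qquad
|F(t)|\le\epsilon^{\vartheta-o(1)}\quad\text{for }|t|\ge R .
\]
Suppose that $w_j^h\neq0$ and $z_j<R$. Since $g>0$ on the closed cube, $z_j\ge\mu_j^h\ge c|j|$, and so $|j|\le CR$. By \eqref{eq:shift}, $z_j$ is within $Ch^2R^3$ of $\mu_j\in\mathcal S\cap(0,R+1]$, which is a zero of $F$. Bernstein's inequality gives $|F(z_j)|\le h^2\epsilon^{-o(1)}$.

Lemma \ref{lem:period} now yields a polynomial $p$ of degree at most $(\vartheta+o(1))T_0\omega/2$ such that $p(0)=1+o(1)$ and
\[
|p(\mu^2)|\le\epsilon^{\vartheta-o(1)}+h^2\epsilon^{-o(1)}=o(\epsilon)\qquad\text{on the support of }\nu_h .
\]
By \eqref{eq:cg}, $k_h(\epsilon)\le(\vartheta+o(1))T_0\omega/2$.

\emph{Lower bound.} Fix $\frac12<\vartheta<1$ and $\delta>0$ with $(1+\delta)\vartheta<1$. Put $T=\vartheta^2T_0$, and suppose that $k_h(\epsilon)\le T\omega/2$. Let $p$ be a minimizer in \eqref{eq:cg} for $k=k_h(\epsilon)$. For small $\epsilon$ we have $\delta\le T\le\omega^{1/4}$, so Lemma \ref{lem:apriori} applies. Let $G$ be the function defined there.

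By \eqref{eq:supply} we can choose $Z\subset\mathcal S'$. Put $X=R^{5\rho}$. Write each point of $Z\cap(0,X]$ as $\mu_j$ with $V_j\ne0$ and $\min_ij_i\ge J_0$, and move it to $z_j$. By \eqref{eq:shift} the displacements are smaller than every power of $1/R$. In view of Lemma \ref{lem:count}, the new set $Z$ satisfies the hypotheses of Lemma \ref{lem:product}(b).

At a moved point $t=z_j$, Lemma \ref{lem:weights} gives
\[
|G(t)|\le|p((\mu_j^h)^2)|\le\epsilon\,(w_j^h)^{-1/2}\le C\epsilon(1+t)^q .
\]
At the other points $\psi(t)\ge\psi(X)\ge X\ge C(1+T)^4+L$, and we use Lemma \ref{lem:apriori}. In both cases
\begin{equation}\label{eq:nodes}
|G(t)|\le C\epsilon\,(1+t)^qe^{\psi(t)},\qquad t\in Z .
\end{equation}

Take $\varphi$ from Lemma \ref{lem:mult}, with $C_2$ exceeding the constant of Lemma \ref{lem:product}(b) by $2$. Since $(1+\delta)T+o(T_0)\le\vartheta T_0$, the quotient $G\varphi/W$ tends to zero uniformly on the boundaries of the squares of that lemma as they grow. The residue theorem, applied to $G(z)\varphi(z)/(zW(z))$, gives
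\[
1=-2\sum_{t\in Z}\frac{G(t)\varphi(t)}{t\,W'(t)} .
\]
Inserting \eqref{eq:nodes} and the bounds for $\varphi$ and $W'$, we obtain
\[
1\le C\epsilon\,e^{\vartheta L+o(L)}\sum_{t\in Z}(1+t)^qe^{-\psi(t)}\le\epsilon^{1-\vartheta-o(1)} .
\]
Here the sum is bounded because $n_Z(t)\le CY(1+t/R)$ and $\psi(t)\ge\sqrt{R+t}$. For small $\epsilon$ this is a contradiction. Hence $k_h(\epsilon)>\vartheta^2T_0\omega/2$, and letting $\vartheta\to1$ in both bounds completes the proof.
\end{proof}

For $\rho=2$ we have $\beta=2$, and $\Lambda=4d$ gives \eqref{eq:headline}. For generic $f$ the constants $2\sqrt K/\pi$ and $\sqrt3/\pi$ become $4\sqrt K/\pi$ and $2\sqrt5/\pi$. On a Diophantine box the count is of order $h^{-1}L^{1-1/d}$. In 3D the exponent of $L$ is therefore $2/3$ for almost every box but $1/2$ for the cube, where many eigenvalues coincide. In all six cases the classical estimate is too large by a factor that tends to infinity as $\epsilon\to0$.

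\section{Comparison with numerical experiments}
\label{sec:numerical}

We have run no new experiments. In Table \ref{tab:iterations} we evaluate \eqref{eq:headline} at $\epsilon=10^{-8}$ and place it beside the counts reported in \cite[Table 2]{GH}. The comparison is only indicative. Those runs stop on the residual norm, their right-hand side is not specified, and their tolerance lies below the range $\epsilon\ge h^{2-\eta}$ of Theorem \ref{thm:law}. Even so, the formulas, which have no fitted parameter, are within $6\%$ of all sixteen counts.

\begin{table}[ht]
\caption{Iteration counts from \cite{GH} and the values of \eqref{eq:headline}. For the mass matrix the formula is divided by $\sqrt{r_d}$. The column `classical' gives $\frac12\sqrt\kappa\log(2/\epsilon)$.}
\label{tab:iterations}
\centering
\begin{tabular}{ccccccc}
\hline
 & & \multicolumn{3}{c}{no preconditioner} & \multicolumn{2}{c}{mass matrix}\\
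Type & $n$ & classical & formula & reported & formula & reported\\
\hline\hline
2D & 32 & 201 & 60.3 & 62 & 28.4 & 30\\
 & 64 & 395 & 118.8 & 122 & 56.0 & 58\\
 & 128 & 785 & 235.8 & 231 & 111.2 & 110\\
 & 256 & 1564 & 469.9 & 454 & 221.5 & 215\\
\hline\hline
3D & 32 & 201 & 78.1 & 81 & 31.1 & 33\\
 & 64 & 395 & 153.8 & 158 & 61.2 & 63\\
 & 96 & 590 & 229.5 & 225 & 91.3 & 90\\
 & 128 & 785 & 305.2 & 296 & 121.4 & 118\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}
\label{sec:conc}

For the problems considered here, one CG step amounts to a time $2h/\sqrt\Lambda$ of the wave equation. A fixed stencil preconditioner lengthens this step and leaves the required total time $\tau(\epsilon)$ unchanged. For the mass matrix, the classical estimate has the same dependence on $\Lambda$, which is why a quotient of two pessimistic estimates gives the exact limiting speedup.

Our results concern the energy norm and exact arithmetic, and we make no claim about residual-based stopping or rounding errors. The upper bound in Theorem \ref{thm:limit} uses only the weak convergence of the spectral measures, so it applies to other domains, coefficients and discretizations whenever that convergence holds. The matching lower bound would follow from an analogue of Lemma \ref{lem:gaps}, which we have proved only for boxes.

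\end{document}
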